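\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\st}{\mathrm{st}_+}
\newcommand{\cp}{\mathrm{cp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}

\title{\bf The Cost of Symmetry in Exact Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonnegative factorization $A=UV^T$ of size $r$ of a symmetric matrix gives a
symmetric nonnegative trifactorization $A=BCB^T$ of size $2r$. We prove that this
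doubling cannot be improved, even by one, and that it is $\exists\R$-hard to
distinguish the matrices that require it from those for which symmetry costs
nothing. From a system of polynomial equations we construct a completely positive
integer matrix of rank $r$, together with a nonnegative integer factorization of
size $r$. Its SNT-rank is $r$ if the system is solvable, and exactly $2r$ if it is
not. The construction also gives an integer matrix whose SNT-rank doubles on
passing from the reals to the rationals, while its nonnegative rank does not change.
\end{abstract}

\section{Introduction and Notation}

A symmetric nonnegative matrix can be factored into nonnegative matrices either
with or without regard to its symmetry. In this work we determine how much larger
a symmetric factorization may have to be, and how hard it is to find a small one
once the problem without symmetry has been solved.

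We write $\R_+^{n\times k}$ for the nonnegative $n\times k$ matrices, and
$\mathcal S_n^+$ for the symmetric matrices in $\R_+^{n\times n}$. The vector and
the matrix of all ones are $\one$ and $J$, the Kronecker product is $\otimes$, and
$|M|$ is the entry-wise absolute value of $M$. Entries are written as $M_{xy}$ or
$M(x,y)$. The letter $\F$ always stands for a subfield of $\R$. The class
$\exists\R$ consists of the problems that reduce in polynomial time to the real
solvability of polynomial equations with integer coefficients. It contains NP.

\subsection{Nonnegative and Completely Positive Factorizations}

An \emph{NM-Factorization} of size $k$ has the form $A=UV^T$, where $U$ and $V$ are
nonnegative and have $k$ columns. The least size is the nonnegative rank
$\rk_+(A)$. Vavasis \cite{Vav} proved that deciding $\rk_+(A)=\rk(A)$ is NP-hard,
and Shitov \cite{Shi} proved that computing $\rk_+(A)$ is $\exists\R$-complete.
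Minimal NM-Factorizations of a rational matrix may need irrational entries
\cite{CKMSW,Shi}.

If we can take $U=V$, then $A$ is \emph{completely positive}, and the least size
of such a factorization is $\cp(A)$. Complete positivity is preserved by sums,
direct sums and maps $A\mapsto TAT^T$ with $T\ge0$. Every diagonally dominant
matrix in $\mathcal S_n^+$ is completely positive \cite{Kay}.

\subsection{Symmetric Nonnegative Matrix Trifactorization}

An \emph{SN-Trifactorization} of size $k$ of $A\in\mathcal S_n^+$ has the form
$A=BCB^T$ with $B\in\R_+^{n\times k}$ and $C\in\mathcal S_k^+$. The least size is the
\emph{SNT-rank} $\st(A)$, introduced by Kokol Bukov\v sek and \v Smigoc \cite{KS}.
We write $\st^{\F}(A)$ if the entries of $B$ and $C$ have to lie in $\F$. They
observed that
\begin{equation}\label{eq:basic}
\rk(A)\le\rk_+(A)\le\st(A)\le\min\{2\,\rk_+(A),\ \cp(A)\}.
\end{equation}
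The factor $2$ comes from rewriting a symmetric matrix $A=UV^T$ as
\begin{equation}\label{eq:double}
A=\mat{U&V}\mat{0&\frac12I\\ \frac12I&0}\mat{U^T\\V^T}.
\end{equation}
Their Example 2.3 has $\rk_+(A)=3$ and $\st(A)=4$. They also study the class
$\mathcal E_n=\{A\in\mathcal S_n^+;\ \st(A)=\rk(A)\}$, and they ask about
trifactorizations with integer or rational entries \cite[Section 5]{KS}.

Later work treats the SNT-rank of zero patterns \cite{KS2}, and of Kronecker
products and Euclidean distance matrices \cite{CC}. A 2025 paper of Shitov, which
we know only from the account in \cite{CC}, considers matrices of rank three and
the complexity of the SNT-rank. Hardness of computing the SNT-rank as such is not
new. It is inherited from the nonnegative rank, because a bipartite matrix with
off-diagonal block $X$ has SNT-rank $2\,\rk_+(X)$ \cite[Proposition 2.3]{KS}. To
isolate the effect of symmetry, we assume that a minimal NM-Factorization is given.

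\subsection{Overview}

\begin{definition}
An \emph{inversion system} is a nonempty finite system $\Phi$ of equations of the
forms $x=1$, $x+y=z$ and $xy=1$. It is \emph{solvable over $\F$} if it has a
solution with all variables in $\F\cap[\frac12,2]$.
\end{definition}

Solvability of inversion systems over $\R$ is $\exists\R$-complete
\cite[Theorem 7]{AAM}. Our main result is the following.

\begin{theorem}\label{thm:main}
From an inversion system $\Phi$ one can construct in polynomial time nonnegative
integer matrices $U$ and $V$ with $r$ columns, such that $A=UV^T$ is completely
positive, $\rk(A)=\rk_+(A)=r$, and:
\begin{enumerate}
\item if $\Phi$ is solvable over $\R$, then $\st(A)=\cp(A)=r$;
\item if $\Phi$ is not solvable over $\F$, then $\st^{\F}(A)=2r$.
\end{enumerate}
\end{theorem}

The proof passes through partial matrices, which are introduced in
Section~\ref{sec:basic}. In Section~\ref{sec:arith} we encode $\Phi$ in a sum of
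eight matrices of rank one, so that a solution can still be recovered when seven of
them have rank two. Section~\ref{sec:grid} distributes copies of this encoding over
a grid with $m$ points. Every trifactorization of size less than $2m$ then
contains a copy from which a solution can be recovered. In
Section~\ref{sec:completion} we fill in the unspecified entries without adding any
terms to the factorization. Consequences are collected in Section~\ref{sec:cor}.

\section{Basic Observations}\label{sec:basic}

\begin{definition}
A \emph{partial matrix} $\Pi$ on a finite set of \emph{rows} assigns rational values
$\pi_{xy}=\pi_{yx}\ge0$ to some pairs of distinct rows. These pairs are
\emph{specified}. All other pairs, including the pairs $\{x,x\}$, are \emph{free}.
The specified pairs with positive values are the \emph{edges} of a graph, whose
maximum degree is the \emph{degree} of $\Pi$.

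A \emph{completion} of $\Pi$ is a symmetric nonnegative matrix with the specified
entries, and $\st^{\F}(\Pi)$ is the minimum of $\st^{\F}$ over all completions with
entries in $\F$. A \emph{realization} of size $m$ is a family of vectors
$u_x,v_x\in\R_+^m$ with $u_x^Tv_y=u_y^Tv_x=\pi_{xy}$ for all specified pairs. It is
\emph{symmetric} if $u_x=v_x$ for all $x$.
\end{definition}

Let $A=BCB^T$ be an SN-Trifactorization. We say that a column index $\alpha$ of
$B$ is \emph{active} on the pair $\{x,y\}$ if $B_{x\alpha}(BC)_{y\alpha}>0$ for at
least one of the two orderings of the pair.

\begin{lemma}\label{lem:active}
Let $A=BCB^T$ be an SN-Trifactorization.
\begin{enumerate}
\item If $B_{x\alpha}C_{\alpha\beta}B_{y\beta}>0$, then $\alpha$ and $\beta$ are
both active on $\{x,y\}$.
\item If $\alpha$ is active on two pairs, then they can be written as $\{x,y\}$ and
$\{x',y'\}$ so that $A_{xy'}>0$ and $A_{yx'}>0$.
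\end{enumerate}
\end{lemma}

\begin{proof}
The first item follows from $C=C^T\ge0$. For the second, order both pairs as in
the definition, and use $A_{xy'}\ge B_{x\alpha}(BC)_{y'\alpha}$ and
$A_{x'y}\ge B_{x'\alpha}(BC)_{y\alpha}$.
\end{proof}

Next we rewrite $\Phi$ so that it has a known solution once four equations are removed.

\begin{lemma}\label{lem:normal}
From an inversion system $\Phi$ one can construct in polynomial time a system $\Psi$
that consists of
\begin{itemize}
\item product equations $\xi\zeta=a$,
\item shift equations $\zeta-\xi=a$ with $a\in\{1,3\}$,
\item at least one linear equation $a_1\xi_1+\dots+a_h\xi_h=a_0$, where $h\le6$,
\item two special equations $\theta_1+\gamma_1=\beta$ and $\theta_2+\gamma_2=\beta$.
\end{itemize}
The constants are positive rationals from a fixed finite set, each variable occurs
in a bounded number of equations, and the following hold.
\begin{enumerate}
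\item If $\Psi$ has a positive solution in $\F$, then $\Phi$ is solvable over $\F$.
\item If $\Phi$ is solvable over $\R$, then $\Psi$ has a solution in $[\frac1{30},30]$
with $(\theta_1,\theta_2,\gamma_1,\gamma_2,\beta)=(4,10,7,1,11)$.
\item The variables $\theta_1,\theta_2,\beta$ occur only in the special equations and
in the product equations $\theta_1\theta_1=16$ and $\theta_2\theta_2=100$. The
remaining equations have an explicit rational solution in $[\frac1{30},30]$ with
$\gamma_1=8$ and $\gamma_2=4$.
\item Each variable $\xi$ of a linear equation also occurs in a product equation. It
has companion variables $\xi^+$ and $\xi^-$, which equal $3\pm1/\xi$ in every
positive solution of the product and shift equations.
\end{enumerate}
\end{lemma}

\begin{proof}
Repeated occurrences of a variable can be replaced by copies $x_1,x_2,\dots$, linked
by equations $x_ix_i'=1$ and $x_i'x_{i+1}=1$. For one copy $x$ of each variable of
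$\Phi$ we add new variables $x',y,y'$ and the equations
\[
xx'=1,\qquad yy'=1,\qquad x+x'+y+y'=\tfrac92 .
\]
For positive values these imply $x+1/x\le\frac52$, that is, $x\in[\frac12,2]$.
Conversely, for such $x$ they have a real solution in $[\frac12,2]$.

Add the four equations named in item 3. For positive values they imply
$\gamma_1-\gamma_2=6$. Write each of the earlier linear equations as $\lambda=0$,
with $\lambda$ an affine function, and replace it by
\[
\lambda=\tfrac12\,\lambda(1,\dots,1)\,(6-\gamma_1+\gamma_2),
\]
using fresh linked copies of $\gamma_1$ and $\gamma_2$. This is the old equation if
$\gamma_1-\gamma_2=6$. It also holds if $\gamma_1=8$, $\gamma_2=4$ and all the
earlier variables equal $1$.

To make the coefficients positive, substitute $10-\bar\xi$ for $\xi$ where needed,
and add the relation $\xi+\bar\xi=10$. For each variable $\xi$ of the resulting
linear equations, add $\tau,\xi^+,\xi^-$ with $\xi\tau=1$, $\xi^+-\tau=3$ and the
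relation $\xi^-+\tau=3$. Finally, replace each of the added relations
$\xi+\zeta=c$, where $c\in\{3,10\}$, by
\[
\xi\xi'=c,\quad \zeta\zeta'=c,\quad \xi'-\xi''=1,\quad \zeta'-\zeta''=1,\quad
\xi''\zeta''=1 .
\]
These say that $(c/\xi-1)(c/\zeta-1)=1$, which is equivalent to $\xi+\zeta=c$. In
the solutions of items 2 and 3, the variables of the linear equations lie in
$[\frac12,\frac{19}2]$. Hence all variables lie in $[\frac1{30},30]$.
\end{proof}

\section{Equations encoded by summands of low rank}\label{sec:arith}

We associate with $\Psi$ a partial matrix $\Pi_0$, all of whose specified pairs are
edges. Let $e_0,\dots,e_7$ be the standard basis of $\R^8$, and let
$e_T=\sum_{b\in T}e_b$. Each row $x$ has a \emph{label}, which is a vector of length
$8$ that may depend on the variables. Its \emph{support}
$\sigma(x)\subseteq\{0,\dots,7\}$ is the set of coordinates in which the label is not
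identically zero. We introduce rows by their labels, and we write $[x,y]=a$ for an
edge with value $a$. Different equations use different rows.

\medskip\noindent\emph{Variables.} Each variable $\xi$ has a row
$\rho_\xi=\xi^{-1}e_0$. For every row $x$ below whose label has the variable $\xi$ in
coordinate $0$, we set $[x,\rho_\xi]=1$.

\medskip\noindent\emph{Frames.} Each shift equation and each linear equation has its
own \emph{frame}. This consists of eight rows with label $e_T$ for every nonempty
$T\subseteq\{0,\dots,7\}$. Two distinct rows of a frame with labels $e_T$ and $e_{T'}$
form an edge with value $|T\cap T'|$ whenever this number is positive. By $[x,e_T]=a$
we mean eight edges, one to each row of the frame with label $e_T$.

\medskip\noindent\emph{Product equations.} The equation $\xi\zeta=a$ has two rows
$x=\xi e_0$ and $y=\zeta e_0$, with $[x,y]=a$.

\medskip\noindent\emph{Shift equations.} The equation $\zeta-\xi=a$ has, for
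$\omega\in\{\xi,\zeta\}$, the rows
\[
x_\omega=\omega e_0+(30-\omega)e_1,\qquad
y_\omega=\omega e_0+(30+\omega)e_1+(30-\omega)e_2,
\]
and the edges
\begin{gather*}
[x_\omega,e_{\{0,1\}}]=[y_\omega,e_{\{0,2\}}]=30,\qquad [y_\omega,e_{\{1,2\}}]=60,\\
[x_\omega,y_\omega]=900,\qquad [x_\xi,y_\zeta]=900+30a,\qquad [x_\zeta,y_\xi]=900-30a .
\end{gather*}

\medskip\noindent\emph{Linear equations.} The equation $\sum_{k=1}^ha_k\xi_k=a_0$ has
the row $p=\sum_{k=1}^ha_k\xi_ke_k$ and, for $k=1,\dots,h$, the rows
\[
x_k=\xi_k^-e_0+\xi_k^{-1}e_k,\qquad
y_k=\xi_k^+e_0+\xi_k^{-1}e_k+(3-\xi_k^{-1})e_7 .
\]
Its edges are
\begin{gather*}
[x_k,e_{\{0,k\}}]=3,\qquad [y_k,e_{\{0,7\}}]=6,\qquad [y_k,e_{\{k,7\}}]=3,\qquad
[x_k,y_k]=9,\\
[p,x_k]=[p,y_k]=a_k,\qquad [p,e_{\{1,\dots,h\}}]=a_0 .
\end{gather*}

\medskip\noindent\emph{Special equations.} Let $c_1=100/\sqrt{15}$, $c_2=70/\sqrt{15}$,
\[
G_1=\mat{2048/3&128\\128&64},\qquad G_2=\mat{1280/3&80\\80&16},\qquad
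N=\mat{1&0\\0&1\\1&1}.
\]
Note that $G_1$ and $G_2$ are invertible. The equation $\theta_j+\gamma_j=\beta$ has
the rows
\[
z_1=\theta_je_0+c_je_1,\qquad z_2=\gamma_je_0+\sqrt{15}\,e_1,\qquad
z_3=\beta e_0+(c_j+\sqrt{15})e_1,
\]
and three more rows $z_1',z_2',z_3'$ with the same labels. Its edges are
$[z_k,z_l']=(NG_jN^T)_{kl}$ for $k,l=1,2,3$.

\medskip
The degree of $\Pi_0$ is at most an absolute constant $\Delta$. We fix an integer
$\Delta\ge5$ with this property.

\begin{proposition}\label{prop:real}
The partial matrix $\Pi_0$ has an explicit rational realization of size $8$. If
$\Phi$ is solvable over $\R$, then it also has a symmetric realization of size $8$.
In both, the vectors of a row $x$ vanish outside $\sigma(x)$, and their entries are
bounded by an absolute constant.
\end{proposition}

\begin{proof}
For the symmetric realization, evaluate the labels at the solution in item 2 of
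Lemma~\ref{lem:normal}. They are nonnegative, and the value of each edge is the inner
product of its two labels.

For the rational realization we use the solution in item 3. We let $u_x=v_x$ be the
evaluated label, except for the rows of the four omitted equations and for
$\rho_{\theta_1},\rho_{\theta_2},\rho_\beta$. We have $G_j=U_jV_j^T$ for
\[
U_1=\mat{16&2000/3\\8&120},\quad V_1=\mat{1&1\\8&0},\quad
U_2=\mat{20&980/3\\4&60},\quad V_2=\mat{5&1\\4&0}.
\]
In the $j$-th special equation, the vectors $u$ and $v$ of both $z_k$ and $z_k'$ are
the $k$-th rows of $NU_j$ and $NV_j$, placed in coordinates $0$ and $1$. In coordinate
$0$ this gives $\gamma_1$ and $\gamma_2$ their values $8$ and $4$. It gives
$\theta_1,\theta_2,\beta$ the pairs of values
\[
(\xi^u,\xi^v)=(16,1),\quad(20,5),\quad(24,9),
\]
where the pair for $\beta$ is the same for both $j$. For these three variables, a row
with label $\xi e_0$ gets $u=\xi^ue_0$ and $v=\xi^ve_0$, while $\rho_\xi$ gets
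$u=e_0/\xi^v$ and $v=e_0/\xi^u$. Since $16\cdot1=16$ and $20\cdot5=100$, all edges
have the required values.
\end{proof}

\begin{proposition}\label{prop:decode}
Let $M_0,\dots,M_7$ be symmetric nonnegative matrices over $\F$ whose sum is a
completion of $\Pi_0$. Assume that:
\begin{enumerate}
\item row $x$ of $M_b$ is zero whenever $b\notin\sigma(x)$;
\item $\rk(M_0)\le1$, and $\rk(M_b)\le2$ for $b=1,\dots,7$;
\item either $M_1,\dots,M_7$ are all positive semidefinite, or each of them has at
most one positive eigenvalue.
\end{enumerate}
Then $\Phi$ is solvable over $\F$.
\end{proposition}

\begin{proof}
First fix one frame. The principal submatrix of $M_b$ on the eight rows with label
$e_b$ is $J+D$ with $D$ diagonal. As $\rk(D)\le3$, one of these rows, say $f_b$, has
$M_b(f_b,f_b)=1$. Define
\[
\mu_b(x)=M_b(x,f_b),\qquad R_b=M_b-\mu_b\mu_b^T,\qquad R=R_1+\dots+R_7 .
\]
Apart from a zero row and column, $R_b$ is the Schur complement of the entry
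$M_b(f_b,f_b)$. Hence $R_0=0$, and $R_1,\dots,R_7$ have rank at most one. By the third
assumption they are all positive semidefinite or all negative semidefinite. So $R$ is
semidefinite of rank at most $7$. If $b\notin\sigma(x)$, then $\mu_b(x)=0$ and row $x$
of $R_b$ is zero. For every edge we have
\begin{equation}\label{eq:edge}
\pi_{xy}=\sum_{b=0}^7\mu_b(x)\mu_b(y)+R(x,y).
\end{equation}

A frame row $f$ with label $e_T$ has $\mu_b(f)=1$ for all $b\in T$. By \eqref{eq:edge},
the principal submatrix of $R$ on the eight rows with this label is diagonal. It is
singular, so one of its diagonal entries is zero. Since $R$ is semidefinite, the whole
corresponding row of $R$ is zero. Using this row in \eqref{eq:edge}, we see that
\begin{equation}\label{eq:mean}
[x,e_T]=a\quad\text{implies}\quad\sum_{b\in T}\mu_b(x)=a .
\end{equation}

The vector $\mu_0$ has entries in $\F$. It does not depend on the frame, because
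$\mu_0\ge0$ and $M_0=\mu_0\mu_0^T$. Each $\rho_\xi$ lies on an edge, so
$\mu_0(\rho_\xi)>0$. We assign to $\xi$ the value $1/\mu_0(\rho_\xi)\in\F$. Then
$\mu_0(x)=\xi$ for every row $x$ whose label has $\xi$ in coordinate $0$. By
Lemma~\ref{lem:normal}, it suffices to show that these values solve $\Psi$. For the
product equations this is immediate.

For a special equation, let $w=(\theta_j,\gamma_j,\beta)^T$. The matrix $NG_jN^T-ww^T$
is a $3\times3$ submatrix of $M_1$, so it is singular. The adjugate of the singular
matrix $NG_jN^T$ is $\det(G_j)\,(1,1,-1)^T(1,1,-1)$. Therefore
\[
0=\det(NG_jN^T-ww^T)=-\det(G_j)\,(\theta_j+\gamma_j-\beta)^2 .
\]

For a shift equation we work with its own frame. From \eqref{eq:mean} we get
$\mu_1(x_\omega)=\mu_2(y_\omega)=30-\omega$, and then $\mu_1(y_\omega)=30+\omega$. By
\eqref{eq:edge}, the submatrix of $R_1$ with rows $x_\xi,x_\zeta$ and columns
$y_\xi,y_\zeta$ is
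\[
\mat{0&\delta\\-\delta&0},\qquad \delta=30(a-\zeta+\xi).
\]
Since $\rk(R_1)\le1$, we have $\delta=0$.

Item 4 of Lemma~\ref{lem:normal} now gives $\xi_k^\pm=3\pm1/\xi_k$ for the variables
of a linear equation. In the frame of that equation, \eqref{eq:mean} gives
\[
\mu_k(x_k)=1/\xi_k,\qquad \mu_7(y_k)=3-1/\xi_k,\qquad \mu_k(y_k)=1/\xi_k .
\]
Thus $R_k(x_k,y_k)=9-\xi_k^-\xi_k^+-\xi_k^{-2}=0$. The matrix $R_k$ is symmetric of
rank at most one, so its row $z$ is zero for some $z\in\{x_k,y_k\}$. The supports of
$p$ and $z$ meet only in $k$. Hence $a_k=M_k(p,z)=\mu_k(p)/\xi_k$. A last application
of \eqref{eq:mean} yields $a_0=\sum_k\mu_k(p)=\sum_ka_k\xi_k$.
\end{proof}

\section{Partial matrices with large SNT-rank}\label{sec:grid}

We now force the assumptions of Proposition~\ref{prop:decode} by specifying zeros. Let
\[
t=2\Delta+18,\qquad d=2t,\qquad m=t^d,
\]
and index the coordinates of $\R^m$ by the \emph{points} of the grid
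$\{1,\dots,t\}^d$. A \emph{line} is obtained by fixing all coordinates of a point but
one. Each point is on $d$ lines, and there are $dm/t$ lines. Three distinct lines that
meet pairwise have three different directions, and comparing coordinates shows that
they have a common point. Consequently, every family of pairwise intersecting lines
has a common point.

A point is even or odd according to the sum of its coordinates, so each line has $t/2$
points of each parity. A vector in $\R_+^m$ is \emph{balanced} if its entries sum to
$\frac12$ over the even points and to $\frac12$ over the odd points. A realization is
balanced if all its vectors are.

\begin{theorem}\label{thm:grid}
From $\Phi$ one can construct in polynomial time a partial matrix $\Pi$ of degree at
most $\Delta$, and a rational balanced realization of $\Pi$ of size $m$, so that:
\begin{enumerate}
\item if $\Phi$ is solvable over $\R$, then $\Pi$ has a symmetric balanced realization
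of size $m$;
\item if $\Phi$ is not solvable over $\F$, then $\st^{\F}(\Pi)\ge2m$.
\end{enumerate}
\end{theorem}

\begin{proof}
After multiplying the values of $\Pi_0$ by the square of a fixed positive rational
number, we may assume that each vector in Proposition~\ref{prop:real} has entry sum at
most $\frac12$. This does not affect Proposition~\ref{prop:decode}. Colour the rows of
$\Pi_0$ with $\Delta+1$ colours so that the ends of each edge have different colours.

The partial matrix $\Pi$ contains one copy of $\Pi_0$ for each line $\ell$ and each
injection $\iota:\{0,\dots,7\}\to\ell$. The rows and edges of this copy are said to
belong to $\ell$. For each colour, choose an even and an odd \emph{padding point} on
$\ell$ outside the image of $\iota$, all of them distinct. This is possible since
$t/2=\Delta+9$. The support of the copy of $x$ consists of $\iota(\sigma(x))$ and the
two padding points of the colour of $x$. Note that the supports of the ends of an edge
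meet only in the image of $\iota$. Finally, we specify the value $0$ for every pair of
rows of $\Pi$ with disjoint supports.

Given a realization from Proposition~\ref{prop:real}, place its vectors in $\R^m$ by
means of $\iota$, and balance them using the padding points. This gives the rational
realization of $\Pi$, and it proves item 1.

For item 2, let $A=BCB^T$ be an SN-Trifactorization over $\F$, of size $k<2m$, of a
completion of $\Pi$. Call an index active on a line if it is active on an edge of that
line. By Lemma~\ref{lem:active} and the specified zeros, any two lines on which an index
is active must meet. An index that is active on at least two lines therefore has a
\emph{centre}, the common point of these lines. Let $\Lambda_b$ be the set of indices
with centre $b$, and let $j_\ell$ be the number of indices that are active on $\ell$
and on no other line. Then
\[
\sum_\ell\Big(d\,j_\ell+\sum_{b\in\ell}|\Lambda_b|\Big)\le dk<2dm .
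\]
For some line $\ell$ the summand is less than $2t=d$. We fix this line, so that
\begin{equation}\label{eq:line}
j_\ell=0,\qquad\sum_{b\in\ell}|\Lambda_b|<2t .
\end{equation}
For $b\in\ell$ and rows $x,y$ of $\ell$, define
\[
M_b(x,y)=\sum_{\alpha,\beta\in\Lambda_b}B_{x\alpha}C_{\alpha\beta}B_{y\beta}.
\]
The matrix $M_b$ is symmetric and nonnegative, and $\rk(M_b)\le|\Lambda_b|$. We make
two claims.

First, row $x$ of $M_b$ is zero if $b$ is not in the support of $x$. Indeed, each
$\alpha\in\Lambda_b$ is active on a line $\ell'\ne\ell$ through $b$, so
$(BC)_{y'\alpha}>0$ for a row $y'$ of $\ell'$. The supports of $x$ and $y'$ are
disjoint. Thus $A_{xy'}=0$, and $B_{x\alpha}=0$.

Second, $A_{xy}=\sum_{b\in\ell}M_b(x,y)$ for every edge $\{x,y\}$ of $\ell$. To see
this, take a nonzero term $B_{x\alpha}C_{\alpha\beta}B_{y\beta}$. Both indices are
active on $\ell$, and $j_\ell=0$, so they have centres $b,b'\in\ell$. Suppose that
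$b\ne b'$. There are lines $\ell'\ni b$ and $\ell''\ni b'$, both different from $\ell$,
with rows $x'$ and $x''$ such that $B_{x'\alpha}>0$ and $B_{x''\beta}>0$. Then
$A_{x'x''}>0$, so $\ell'$ meets $\ell''$. Now $\ell,\ell',\ell''$ meet pairwise and
have no common point, a contradiction. Hence $b=b'$, which proves the claim.

For each $b\in\ell$ there is an edge of $\ell$ whose supports meet only in $b$: take
$\iota(0)=b$ and an edge at some $\rho_\xi$. The two claims give $|\Lambda_b|\ge1$. By
\eqref{eq:line}, some $c\in\ell$ has $|\Lambda_c|=1$, and fewer than $t/2$ points of
$\ell$ have $|\Lambda_b|\ge3$. So at least $t/2\ge14$ points $b\ne c$ have
$\rk(M_b)\le2$.

A symmetric matrix of rank at most two is positive semidefinite or has at most one
positive eigenvalue, and both properties pass to principal submatrices. Choose seven
of our points with the same property as $\iota(1),\dots,\iota(7)$, and let
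$\iota(0)=c$. The other points of $\ell$ contribute nothing to the edges of the copy
$(\ell,\iota)$. The restrictions of $M_{\iota(0)},\dots,M_{\iota(7)}$ to this copy
therefore satisfy Proposition~\ref{prop:decode}, and $\Phi$ is solvable over $\F$.
\end{proof}

\section{A Completion Problem}\label{sec:completion}

Shitov \cite{Shi} encodes equations in incomplete matrices, and removes each unknown
entry by a gadget that adds several terms to the factorization. Any such additional
terms would spoil the ratio $2$. We instead take many overlapping copies of $\Pi$, and
cancel the free entries of each copy using the terms of other copies.

\begin{theorem}\label{thm:completion}
Given a partial matrix $\Pi$ of degree at most $\Delta$ and a rational balanced
realization of size $m$, one can construct in polynomial time an integer $\nu\ge1$, a
completely positive matrix $A$ of rank $r=\nu m$, and a rational NM-Factorization of
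$A$ of size $r$, so that:
\begin{enumerate}
\item if $\Pi$ has a symmetric balanced realization of size $m$, then $\cp(A)=r$;
\item $\st^{\F}(A)\ge\nu\,\st^{\F}(\Pi)$ for every $\F$.
\end{enumerate}
\end{theorem}

Let the rows of $\Pi$ be $1,\dots,n$, where we may assume $n\ge2$. The first lemma is
a variant of Alon's argument for covering the complement of a graph of bounded degree
by few cliques \cite{Alon}.

\begin{lemma}\label{lem:sets}
One can find in polynomial time $L=O(\log n)$ and sets
$S_1,\dots,S_n\subseteq\{1,\dots,L\}$ such that $S_i\cap S_j=\emptyset$ for every edge
$\{i,j\}$, and
\begin{equation}\label{eq:room}
\sum_{\{i,j\}\text{ free}}(3/4)^{|S_i\cap S_j|}<1 .
\end{equation}
\end{lemma}

\begin{proof}
Start with empty sets, for which the sum is at most $n^2$. In step $l$, mark each row
independently with probability $\frac12$, and add $l$ to $S_i$ if $i$ is marked and has
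no marked neighbour. For an edge, $l$ is never added to both sets. For a free pair this
happens with probability at least $2^{-2\Delta-2}$. In expectation, the sum is thus
multiplied by at most $1-2^{-2\Delta-4}$. Each term depends on at most $2\Delta+2$
marks, so we can fix the marks one at a time without increasing the conditional
expectation. After $O(\log n)$ steps the sum is less than $1$.
\end{proof}

\subsection{The construction}

Index the rows of the following matrices, and the columns of $W$, by $\Z_4$:
\[
W=\mat{1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1},\qquad
H=\frac12\mat{1&1&1\\1&1&-1\\1&-1&-1\\1&-1&1}.
\]
The columns of $H$ form an orthonormal basis of the row space of $W$, so $WHH^T=W$. Up
to permutations, $W$ is the matrix of rank $3$ and nonnegative rank $4$ in
\cite[Example 2.1]{KS}, and it also underlies the gadget in \cite{Shi}. Amplifying a
gap of $3$ against $4$ by Kronecker powers is an idea from \cite{DHS}.

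Let $\Omega=\Z_4^L$. For a row $i$, let $W_i$ be the Kronecker product of $L$ factors
whose $l$-th factor is $W$ if $l\in S_i$, and $I_4$ otherwise. For a free pair
$e=\{i,j\}$, let $H_e$ be the Kronecker product whose $l$-th factor is $H$ if
$l\in S_i\cap S_j$, and $I_4$ otherwise.

By \eqref{eq:room}, the matrices $H_e$ have fewer than $|\Omega|$ columns in total. We
insert zero columns to make each $H_e$ an $\Omega\times\Omega$ matrix, so that different
pairs use disjoint sets of column positions. At least one position remains unused. Then
\begin{equation}\label{eq:H}
W_iH_eH_e^T=W_i\ \text{ for } i\in e,\qquad
H_eH_{e'}^T=|H_e||H_{e'}|^T=0\ \text{ for } e\ne e'.
\end{equation}

Identify the free pairs with the numbers $1,\dots,f$. A \emph{site} is an element
$(g,a)$ of $\Z_{2f+1}\times\Omega$. The number $\nu=(2f+1)4^L$ of sites is polynomial in
$n$. Let $P$ be the permutation matrix on $\Z_{2f+1}$ with $P_{g,g+1}=1$, and define
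$\nu\times\nu$ matrices
\[
\hat W_i=I_{2f+1}\otimes W_i,\qquad \hat H_e=P^e\otimes H_e,\qquad
K_i=\sum_{e\ni i}|\hat H_e| .
\]
Sums over $e$ always run over free pairs. The entries of $K_i$ lie in $[0,1]$.

Put $\kappa=4n\nu$ and $s=m^{-1/2}$, which is rational as $d$ is even. Let
$o=s\one\in\R^m$, and let $q\in\R^m$ have entries $s$ at the even points and $-s$ at the
odd points. The vectors $o$ and $q$ are orthonormal. A balanced vector $w$ has $o^Tw=s$
and $q^Tw=0$, and inner products of balanced vectors lie in $[0,1]$.

For a balanced realization $(u_i,v_i)$ and numbers
$\lambda_{e,i},\lambda'_{e,i}\in[-\kappa,\kappa]$, define $\nu\times r$ matrices
\begin{align*}
U_i&=\hat W_i\Big(I_\nu\otimes u_i^T+\kappa K_i\otimes o^T
 +\sum_{e\ni i}\lambda_{e,i}\hat H_e\otimes q^T\Big),\\
V_i&=\hat W_i\Big(I_\nu\otimes v_i^T+\kappa K_i\otimes o^T
 +\sum_{e\ni i}\lambda'_{e,i}\hat H_e\otimes q^T\Big).
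\end{align*}
They are nonnegative, since $|q|=o$. By \eqref{eq:H},
\begin{equation}\label{eq:block}
U_iV_j^T=\hat W_i\big(c_{ij}I+s\kappa(K_i+K_j^T)+\kappa^2K_iK_j^T\big)\hat W_j^T,
\qquad c_{ij}=u_i^Tv_j+\sum_{e\ni i,j}\lambda_{e,i}\lambda'_{e,j}.
\end{equation}

For a specified pair the last sum is empty, so $c_{ij}=\pi_{ij}$. For a free pair
$e=\{i,j\}$ with $i<j$ we choose
\[
\lambda_{e,i}=-u_i^Tv_j,\qquad\lambda'_{e,i}=-u_j^Tv_i,\qquad
\lambda_{e,j}=\lambda'_{e,j}=1,
\]
so that $c_{ij}=c_{ji}=0$. The terms of $c_{ii}$ fixed so far add up to a number in
$[0,n]$. For $e=\{i,i\}$ we can therefore choose
$\lambda_{e,i},\lambda'_{e,i}\in[0,\kappa]$ so that $c_{ii}=\kappa^2$. For the given
rational realization we take $\lambda_{e,i}=\kappa$, which keeps all entries rational.
For a symmetric realization we take $\lambda_{e,i}=\lambda'_{e,i}$, which gives $U_i=V_i$.

With these choices, the blocks \eqref{eq:block} form a matrix
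$A_0\in\mathcal S_{n\nu}^+$ that does not depend on the realization.

\subsection{The lower bound}

\begin{lemma}\label{lem:lower}
For every $\F$ we have $\st^{\F}(A_0)\ge\nu\,\st^{\F}(\Pi)$.
\end{lemma}

\begin{proof}
The rows of $A_0$ are triples $(i,g,a)$. By \eqref{eq:H} and \eqref{eq:block}, the
$\Omega\times\Omega$ block with rows $(i,g,\cdot)$ and columns $(j,g,\cdot)$ is
\begin{equation}\label{eq:layer}
W_i\Big(c_{ij}I+\kappa^2\sum_{e\ni i,j}|H_e||H_e|^T\Big)W_j^T .
\end{equation}
For a specified pair this is $\pi_{ij}W_iW_j^T$. For an edge, $W_iW_j^T$ has ones on the
diagonal, because $S_i\cap S_j=\emptyset$. Hence, for each site $(g,a)$, the principal
submatrix on the rows $(1,g,a),\dots,(n,g,a)$ is a completion of $\Pi$.

We need two facts about a positive entry of $A_0$ in row $(i,g,a)$ and column $(j,g',a')$.
\begin{enumerate}
\item[(a)] If $g'=g+e$ with $1\le e\le f$, then $i\in e$.
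\item[(b)] If $g'=g$, then $a'_l-a_l\in\{1,2\}$ implies $l\in S_i$, and $a'_l-a_l=3$
implies $l\in S_j$.
\end{enumerate}
For (a), note that $K_j^T$ is supported where $g'-g\in\{-1,\dots,-f\}$, and that $I$ and
$K_iK_j^T$ are supported where $g'=g$. So only the summand $|\hat H_e|$ of $K_i$ can
contribute. For (b), note that \eqref{eq:layer} is a nonnegative combination of Kronecker
products. If $l\notin S_i\cap S_j$, then the $l$-th factor of each of them is $W$ for
$l\in S_i$, is $W^T$ for $l\in S_j$, and is $I_4$ otherwise.

Now let $A_0=BCB^T$ be an SN-Trifactorization over $\F$. Call an index active at a site
if it is active on an edge of the completion at that site. Suppose that an index is
active at $(g,a)$ on the edge $\{i,j\}$, and at $(g',a')$ on the edge $\{i',j'\}$. By
Lemma~\ref{lem:active} we may assume that
\[
A_0\big((i,g,a),(j',g',a')\big)>0,\qquad A_0\big((j,g,a),(i',g',a')\big)>0 .
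\]
If $g\ne g'$, then $g'=g+e$ with $1\le e\le f$, after exchanging the two sites if
necessary. By (a), the free pair $e$ is the edge $\{i,j\}$, which is impossible. So
$g=g'$. If $a_l\ne a'_l$ for some $l$, then (b) puts $l$ in $S_i\cap S_j$ or in
$S_{i'}\cap S_{j'}$, and both sets are empty. So $a=a'$, and every index is active at no
more than one site.

Restrict $B$ to the rows of one site, and restrict $B$ and $C$ to the indices active
there. The specified zeros remain zero, and the edges keep their values by
Lemma~\ref{lem:active}. Thus at least $\st^{\F}(\Pi)$ indices are active at each of the
$\nu$ sites.
\end{proof}

\subsection{Complete positivity and rank}

\begin{proof}[Proof of Theorem~\ref{thm:completion}]
We extend $A_0$ to a completely positive matrix of rank $r$. Item 2 will then follow from
Lemma~\ref{lem:lower}, because a trifactorization restricts to every principal submatrix.

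Let $U_0=V_0=\one^T\otimes o^T$, a single row of length $r$. Let $U$ and $V$ be obtained
by stacking $U_0,\dots,U_n$ and $V_0,\dots,V_n$. Let $\chi\in\{0,1\}^\nu$ be the
indicator vector of the sites $(g,a)$ for which some $H_e$ uses the column position $a$.
Then $U_0V_0^T=\nu$, and $U_iV_0^T=V_iU_0^T=\hat W_i(s\one+\kappa K_i\chi)$ for $i\ge1$.
Together with \eqref{eq:block}, this gives
\[
A_1:=UV^T=\hat W(D+YY^T)\hat W^T .
\]
Here $\hat W=(1)\oplus\hat W_1\oplus\dots\oplus\hat W_n$, the matrix $Y$ is obtained by
stacking $\chi^T,\kappa K_1,\dots,\kappa K_n$, and the symmetric nonnegative matrix $D$
has blocks
\[
D_{00}=\nu-\chi^T\chi\ge1,\qquad D_{i0}=s\one,\qquad
D_{ij}=c_{ij}I+s\kappa(K_i+K_j^T)\qquad(i,j\ge1).
\]
In particular, $A_1$ does not depend on the realization.

Multiply row $0$ and column $0$ of $D$ by $\kappa$. The resulting matrix has order
$n\nu+1$, diagonal entries at least $\kappa^2=4n\nu\kappa$, and off-diagonal entries at
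most $3\kappa$. It is strictly diagonally dominant, so $D$ is positive definite and
completely positive. It follows that $A_1$ is completely positive and
$\rk(A_1)=\rk(\hat W)$. Since $U$ and $V$ have $\hat W$ as a left factor,
\[
\rk(U)=\rk(V)=\rk(A_1)=:\rho .
\]

The spaces $\ker V$ and $\ker U$ have dimension $r-\rho$, and the inner product pairs
them nondegenerately. Indeed, a vector in $\ker V$ that is orthogonal to $\ker U$ has the
form $U^Tx$ with $VU^Tx=0$, and it is zero because $\rk(VU^T)=\rk(U^T)$. Hence there are
$(r-\rho)\times r$ matrices $Q$ and $Q'$ with
\[
QV^T=0,\qquad Q'U^T=0,\qquad Q(Q')^T=I .
\]
For the rational realization we compute rational $Q$ and $Q'$. For a symmetric
realization we take $Q=Q'$ with orthonormal rows, whose entries lie in $[-1,1]$. Fix an
integer $\eta$ so that $\eta s$ is at least $1$ and bounds the absolute values of the
entries of the rational $Q$ and $Q'$. In both cases, the two factors of
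\begin{equation}\label{eq:final}
A:=\mat{U\\ \eta\one U_0+Q}\mat{V\\ \eta\one V_0+Q'}^T=T(A_1\oplus I_{r-\rho})T^T
\end{equation}
are then nonnegative. Here $T$ is the nonnegative unit lower triangular matrix that adds
$\eta$ times row $0$ to each of the last $r-\rho$ rows.

The right-hand side of \eqref{eq:final} shows that $A$ is completely positive of rank
$r$, contains $A_0$ as a principal submatrix, and is the same for both realizations. The
rational realization gives the required NM-Factorization. A symmetric realization makes
the two factors equal, so that $\cp(A)=r$. The construction uses only rational linear
algebra on matrices of polynomial size.
\end{proof}

\section{Matrices whose SNT-rank equals twice the rank}\label{sec:cor}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:completion} to the partial matrix from Theorem~\ref{thm:grid}, and
multiply both factors by a common denominator. If $\Phi$ is solvable over $\R$, then
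$\cp(A)=r$, and $\st(A)=r$ by \eqref{eq:basic}. If $\Phi$ is not solvable over $\F$, then
$\st^{\F}(A)\ge2\nu m=2r$, and \eqref{eq:double} gives equality.
\end{proof}

Our first corollary shows that the factor $2$ in \eqref{eq:basic} is attained, even by
matrices without zero entries.

\begin{corollary}
There are entry-wise positive, completely positive integer matrices $A$ of arbitrarily
large rank with
\[
\st(A)=2\,\rk_+(A)=2\,\rk(A).
\]
\end{corollary}

\begin{proof}
The unsolvable system $x+x=x$ gives a completely positive integer matrix $A$ that
satisfies the equalities. The SNT-rank is additive on direct sums
\cite[Proposition 2.2]{KS}, so we can make its rank $r$ arbitrarily large. For
$\varepsilon>0$, the matrix $(I+\varepsilon J)A(I+\varepsilon J)$ is positive and
completely positive, and its rank and nonnegative rank equal $r$.

The matrices of a given order with SNT-rank at most $2r-1$ form a closed set. Indeed, the
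columns of $B$ can be normalised to have sum $1$, and then $C$ and $BCB^T$ have the same
entry sum, so compactness applies. Hence the SNT-rank is still $2r$ for small rational
$\varepsilon$. It remains to clear denominators.
\end{proof}

\begin{corollary}
Given a completely positive integer matrix $A$ of rank $r$ and an integer
NM-Factorization of size $r$, it is $\exists\R$-hard to distinguish $\st(A)=r$ from
$\st(A)=2r$. Deciding whether $A\in\mathcal E_n$ is $\exists\R$-complete, and it remains
$\exists\R$-hard for such inputs.
\end{corollary}

\begin{proof}
Hardness follows from Theorem~\ref{thm:main} with $\F=\R$. The condition $\st(A)\le\rk(A)$
asks for a real solution of a system of polynomial equations and inequalities of
polynomial size, so it is in $\exists\R$.
\end{proof}

Thus, unless $\mathrm P=\exists\R$, no polynomial time algorithm can always save even one
column in \eqref{eq:double}, even on inputs where half of the columns can be saved.
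Finally, we determine the largest cost of rationality for matrices that have a rational
NM-Factorization of size $\rk(A)$. This addresses the third question in
\cite[Section 5]{KS}.

\begin{corollary}
There is an integer matrix $A$ of rank $r$, with an integer NM-Factorization of size $r$,
such that $\st(A)=\cp(A)=r$, while $\st^{\F}(A)=2r$ whenever $\sqrt5\notin\F$. Every
SN-Trifactorization $A=BCB^T$ with $B$ rational has size at least $2r$.
\end{corollary}

\begin{proof}
The only solution in $[\frac12,2]$ of the system $x=1$, $x+y=z$, $yz=1$ has
$y=(\sqrt5-1)/2$. Apply Theorem~\ref{thm:main} to this system. If $B$ is rational, then the
admissible matrices $C$ form a nonempty rational polyhedron, so $C$ can be chosen rational
as well.
\end{proof}

\section{Conclusion and open questions}

We have shown that symmetry can cost exactly a factor of $2$, and that knowing a minimal
NM-Factorization does not make it easy to decide whether this cost occurs. Our matrices
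have polynomial size, but the constants are very large. This leaves the following questions.

\begin{enumerate}
\item What is the least $k\ge1$ for which some $A$ has $\rk_+(A)=k$ and $\st(A)=2k$? By
\cite[Corollary 2.1]{KS} and the case of rank one, $k\ge3$.
\item Which values can $\st(A)/\rk_+(A)$ take for matrices of rank three?
\item The matrices in Theorem~\ref{thm:main} have $\cp(A)\ge2r$ when $\Phi$ is not solvable
over $\R$. How large can $\cp(A)$ be for a completely positive matrix with
$\rk(A)=\rk_+(A)=r$ and $\st(A)=2r$, and can it equal $2r$?
\end{enumerate}

\end{document}
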